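\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{cite}
\allowdisplaybreaks

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Lk}{\mathcal{L}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Cmax}{\overline{C}}
\newcommand{\Cmin}{\underline{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\DPI}{\texttt{DPI}}
\newcommand{\MONO}{\texttt{MONO}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Leakage Capacity of Kolmogorov--Nagumo Adversaries in Quantitative Information Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine the generalized leakage capacity in quantitative information flow (QIF) for adversaries who average their gains with a Kolmogorov--Nagumo $f$-mean and average over outputs with an $h$-mean. Zarrabian and Sadeghi, who introduced this model, evaluated the capacity when $h=f$ is an increasing power function and left the general problem open. We give an exact formula at every prior for all $f$ and $h$. We then maximize over priors for all pairs that satisfy the data-processing inequality. If $f$ is unbounded, the largest posterior vulnerability at a given prior vulnerability has a closed form. If $f$ is bounded, it is given by a linear program when $h\circ f^{-1}$ is affine above the prior level, and computing it is NP-hard in every other case. For bounded strictly concave $f$ and convex $h$, the capacity itself either obeys an explicit limit formula or is NP-hard, and both cases occur. We also obtain the max-case capacity for every $f$. Finally, we show that the proposed equivalence between generalized maximal leakage and capacity can fail for a fixed gain function, and we prove a corrected equivalence.
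\end{abstract}

\section{Introduction}

The designer of a private system rarely knows what an adversary believes or wants. \emph{Quantitative information flow} (QIF)~\cite{Smith,gleak} describes the beliefs by a prior $\pi$ on a secret $X$, and the goals by a gain function $g$. The system is a channel $C$ with output $Y$. Leakage compares the adversary's best expected gain after seeing $Y$ with the best expected gain before. The supremum of leakage over $\pi$ and $g$, called the \emph{capacity}~\cite{AddMult}, is a guarantee that needs no knowledge of either.

For ordinary expectations the multiplicative capacities are well understood. The average-case capacity is the Bayes capacity~\cite{gleak}, which coincides with maximal leakage~\cite{Issa}. The max-case capacity is the local differential privacy (LDP) parameter~\cite{Issa,Explain}. The versions for a single output are pointwise maximal leakage~\cite{PML} and, for losses, pointwise maximal cost~\cite{PMC}. Tunable relatives include maximal $\alpha$-leakage~\cite{Liao}, maximal $g$-leakage~\cite{Kurri} and maximal $(\alpha,\beta)$-leakage~\cite{Gilani}.

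Zarrabian and Sadeghi~\cite{ZS} brought the $\alpha$-based measures into QIF by replacing the two expectations in the definition of leakage with Kolmogorov--Nagumo means. A function $f$ generates the mean over secrets, and a function $h$ generates the mean over outputs. In economic terms, $f$ is a utility function and vulnerability is a certainty equivalent.

\subsection{Motivation for This Paper}

The capacity theorem of~\cite{ZS} assumes that $h=f$ and that $f^{-1}$ is multiplicative, which makes $f$ a power function. For $h\neq f$ only an upper bound is given, again for powers $f$, and a general capacity result is posed there as an open problem. Standard utilities such as $\log(1+t)$ and $1-e^{-t}$ are therefore not covered.

The closest later works that we know of are by Kamatsuka and Yoshida. They represent further $\alpha$-mutual informations as generalized leakages for particular gain functions~\cite{KY1}, and they give sufficient conditions for data processing~\cite{KY2}, building on the core-concave framework~\cite{Americo}. They do not address the supremum over gain functions.

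Our approach is to fix the prior vulnerability and ask how large the posterior vulnerability can be. The answer depends on the range of $f$ and on the function $h\circ f^{-1}$.

\subsection{Contributions and Organization of Results}

After the definitions in Section~\ref{sec:bg}, the paper proceeds as follows.
\begin{enumerate}
\item Section~\ref{sec:review} reviews the capacity and equivalence theorems of~\cite{ZS} and identifies two statements that need correction.
\item Section~\ref{sec:cap} contains the general capacity result. Theorem~\ref{thm:prior} treats a fixed prior and arbitrary $f,h$. Theorem~\ref{thm:main} carries out the maximization over priors. Theorem~\ref{thm:max} shows that, for every $f$, the max-case capacity is an explicit function of the LDP parameter.
\item Section~\ref{sec:U} proves the corrected equivalence between generalized maximal leakage and generalized capacity.
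\item Section~\ref{sec:hard} shows that the list of cases in Theorem~\ref{thm:main} is complete: each remaining case is NP-hard (Theorem~\ref{thm:level}). It then gives a dichotomy for the capacity itself (Theorem~\ref{thm:dich}). For example, the capacity is NP-hard for $f(t)=1-e^{-t}$ and $h(t)=t$. Section~\ref{sec:conc} concludes.
\end{enumerate}

\section{Background}\label{sec:bg}

\subsection{Definitions and Results from QIF}

The alphabets $\X$ and $\Y$ are finite, and $C_{x,y}=\Pr[Y=y\mid X=x]$. We assume that $C$ has no zero column. A prior $\pi$, with support $\lceil\pi\rceil$, gives output probabilities $p(y)=\sum_x\pi_xC_{x,y}$ and posteriors $\delta^y_x=\pi_xC_{x,y}/p(y)$. Sums and maxima involving posteriors run over outputs with $p(y)>0$. We write $\langle\pi,u\rangle=\sum_x\pi_xu_x$ and
\[
\Cmax_y=\max_xC_{x,y},\qquad \Cmin_y=\min_xC_{x,y},\qquad
\Lambda=\max_y\Cmax_y/\Cmin_y\in[1,\infty].
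\]
The Bayes capacity is $\log\sum_y\Cmax_y$, and the LDP parameter is $\log\Lambda$. We have $\Lambda=1$ exactly when all rows of $C$ agree, in which case nothing leaks.

\subsection{Generalized Vulnerability and Leakage}

Let $f$ and $h$ be continuous and strictly monotonic on $(0,\infty)$. Monotonic functions are extended to the endpoints of their domains by limits. A gain function is a map $g:\W\times\X\to(0,\infty)$, where $\W$ is any nonempty set of actions. We also allow the gain $0$ when $f(0)$ and $h(0)$ are finite.

\begin{definition}[\cite{ZS}]
The generalized prior, average posterior and maximum posterior vulnerabilities are
\begin{gather*}
V_{f,g}(\pi)=\sup_{w\in\W}f^{-1}\Big(\sum_x\pi_xf\big(g(w,x)\big)\Big),\\
\widehat V_{h,f,g}[\pi,C]=h^{-1}\Big(\sum_yp(y)\,h\big(V_{f,g}(\delta^y)\big)\Big),\qquad
\widehat V^{\max}_{f,g}[\pi,C]=\max_yV_{f,g}(\delta^y).
\end{gather*}
For $0<V_{f,g}(\pi)<\infty$, the multiplicative leakage is
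$\Lk^\times_{h,f,g}(\pi,C)=\log\big(\widehat V_{h,f,g}[\pi,C]/V_{f,g}(\pi)\big)$.
The additive leakage $\Lk^+_{h,f,g}$ is the difference of the same two quantities. The max-case leakage $\Lk^{\max}_{f,g}$ is the multiplicative leakage with $\widehat V^{\max}_{f,g}$ in the numerator. The symbol $\forall$ in place of $g$ or $\pi$ denotes the supremum over that argument.
\end{definition}

These quantities do not change when $f$ or $h$ is composed with a nonconstant affine map. Except when quoting~\cite{ZS}, we therefore take $f$ and $h$ to be increasing, and we normalize the range $J=f((0,\infty))$ to one of four types:
\begin{center}
\begin{tabular}{c|cccc}
Type & I & II & III & IV\\ \hline
$J$ & $(0,\infty)$ & $(-\infty,0)$ & $\Real$ & $(0,1)$\\
Example & $\log(1+t)$ & $-1/t$ & $\log t$ & $1-e^{-t}$
\end{tabular}
\end{center}
Throughout the paper, $\phi=h\circ f^{-1}$. We call the pair $(f,h)$ \emph{admissible} if $\phi$ is convex. The standing assumption of~\cite{ZS} is that $f$ is concave and that $h$ is convex or equal to $f$. All such pairs are admissible.

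Admissibility is exactly what two axioms of~\cite{Axioms} require. These are the data-processing inequality (\DPI), $\widehat V[\pi,C]\ge\widehat V[\pi,CR]$ for every channel $R$, and monotonicity (\MONO), $\widehat V[\pi,C]\ge V(\pi)$. The following is the core-concavity criterion of~\cite{Americo} in our setting.

\begin{proposition}\label{prop:adm}
The following are equivalent: $(f,h)$ is admissible; \DPI\ holds for all $g$; \MONO\ holds for all $g$.
\end{proposition}
\begin{proof}
If $\phi$ is convex, then $h(V_{f,g}(\delta))=\sup_w\phi(\langle\delta,f(g(w,\cdot))\rangle)$ is convex in $\delta$. The posteriors of $CR$ are conditional averages of those of $C$, so Jensen's inequality gives \DPI. Taking $R$ with one output gives \MONO. Finally, apply \MONO\ to the noiseless binary channel, the prior $(\lambda,1-\lambda)$, and a single action with gains $f^{-1}(s_1),f^{-1}(s_2)$. It reads $\lambda\phi(s_1)+(1-\lambda)\phi(s_2)\ge\phi(\lambda s_1+(1-\lambda)s_2)$.
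\end{proof}

\section{A Critical Review of Previous Capacity Results}\label{sec:review}

For multiplicative $f^{-1}$, \cite[Thms.~5 and~6]{ZS} state that
\begin{equation}\label{eq:old}
\Lk^\times_{f,f,\forall}(\forall,C)=\log f^{-1}\Big(\sum_y\Cmax_y\Big).
\end{equation}
Under the same assumption, \cite[Thm.~7 and Prop.~4]{ZS} bound the max-case capacity and the capacity for $h\ne f$ by $\log f^{-1}(\Lambda)$ for increasing $f$, and by $\log f^{-1}(1/\Lambda)$ for decreasing $f$. In addition, \cite[Thm.~3]{ZS} states that the supremum of the leakage about $U$ over all Markov chains $U-X-Y$ equals $\Lk^\times_{h,f,g}(\forall,C)$, with the same gain function applied to $X$. Two of these statements need correction.

\begin{itemize}
\item \textbf{Decreasing powers.} Let $f(t)=t^{(\alpha-1)/\alpha}$ with $0<\alpha<1$. The right side of~\eqref{eq:old} is negative whenever $\Lambda>1$, although leakage is nonnegative. Corollary~\ref{cor:power} gives the correct value.

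\item \textbf{The equivalence for a fixed gain function.} Take the functions used in~\cite{ZS} for $(\alpha,\beta)$-leakage, namely $f(t)=t^{(\alpha-1)/\alpha}$, $h=f^\beta$, and $g(w,x)=w_x$ with $w$ a probability vector. Let $1<\alpha,\beta<\infty$. Then $V_{f,g}(\pi)=(\sum_x\pi_x^\alpha)^{1/(\alpha-1)}$ by~\cite[Thm.~4]{ZS}. On $\X=\{0,1\}$ this lies in $[1/2,1]$, so $\Lk^\times_{h,f,g}(\forall,C)\le\log2$. Now let $Y=X$, let $U=0$ when $X=0$, and let $U$ be uniform on $\{1,\dots,k\}$ when $X=1$. As $k\to\infty$, the leakage about $U$ tends to
\[
\frac{\alpha(\beta-1)}{(\alpha-1)\beta}\log\frac1{\pi_0},
\]
which is unbounded. Theorem~\ref{thm:U} gives the correct statement.
\end{itemize}

\section{The Generalized Capacity for Arbitrary Means}\label{sec:cap}

\begin{definition}[\textbf{Vulnerability profile}]
For $t>0$, let
\[
\Psi_{\pi,C}(t)=\sup\big\{\widehat V_{h,f,g}[\pi,C]:V_{f,g}(\pi)=t\big\},\qquad
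\Psi_C(t)=\sup_\pi\Psi_{\pi,C}(t).
\]
Define $\Psi^{\max}_{\pi,C}$ and $\Psi^{\max}_C$ in the same way from $\widehat V^{\max}_{f,g}$.
\end{definition}

The profile determines the capacities through a supremum over one real variable:
\begin{equation}\label{eq:cap}
\Lk^\times_{h,f,\forall}(\forall,C)=\sup_{t>0}\log\frac{\Psi_C(t)}t,\qquad
\Lk^+_{h,f,\forall}(\forall,C)=\sup_{t>0}\big(\Psi_C(t)-t\big).
\end{equation}
The same holds for a fixed prior and for the max-case. From now on we write $s=f(t)$.

\subsection{A Fixed Prior}

For an output $y$, define
\begin{equation}\label{eq:T}
T_y=\sup\big\{\langle\delta^y,u\rangle:u\in J^{\X},\ \langle\pi,u\rangle\le s\big\}.
\end{equation}
The constant vector $s$ is feasible, so $T_y\ge s$. Mixing with that vector shows that $J$ may be replaced by its closure in $\Real$.

\begin{theorem}\label{thm:prior}
For all $f$, $h$, $\pi$, $C$ and $t$,
\begin{equation}\label{eq:prior}
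h\big(\Psi_{\pi,C}(t)\big)=\sum_yp(y)\,\phi(T_y),\qquad
f\big(\Psi^{\max}_{\pi,C}(t)\big)=\max_yT_y .
\end{equation}
In type III, $T_y=s$ if $\delta^y=\pi$, and $T_y=\infty$ otherwise. In the other types, $T_y=N_y/p(y)$, where
\begin{equation}\label{eq:N}
N_y=\begin{cases}
s\max_{x\in\lceil\pi\rceil}C_{x,y}, &\text{type I},\\[2pt]
s\min_{x\in\lceil\pi\rceil}C_{x,y}, &\text{type II},\\[2pt]
\min_{\lambda\in[0,1]}\big[\lambda s+\sum_x\pi_x(C_{x,y}-\lambda)^+\big], &\text{type IV}.
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
If $V_{f,g}(\pi)=t$, then $f(g(w,\cdot))$ is feasible in~\eqref{eq:T} for every $w$. Hence $f(V_{f,g}(\delta^y))\le T_y$ for all $y$, which gives the upper bounds.

Conversely, choose a feasible vector $u^y$ for each $y$. Give the adversary one action with gains $f^{-1}(u^y_x)$ for each $y$, and one action with constant gain $t$. Then $V_{f,g}(\pi)=t$, and $f(V_{f,g}(\delta^y))\ge\langle\delta^y,u^y\rangle$ for all $y$ simultaneously. Letting these values tend to $T_y$ proves~\eqref{eq:prior}.

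It remains to evaluate $T_y$, using $p(y)\langle\delta^y,u\rangle=\sum_x\pi_xu_xC_{x,y}$. In types I and II all $u_x$ have the same sign, so this sum is at most the value in~\eqref{eq:N}. Equality holds when $u_x=s/\pi_x$ at an extremal $x$ and $u$ vanishes elsewhere. In type III, if $\delta^y\ne\pi$, there is a vector $v$ with $\langle\pi,v\rangle=0<\langle\delta^y,v\rangle$, and any multiple of $v$ can be added to $u$. In type IV, \eqref{eq:N} is the dual of the linear program~\eqref{eq:T} over $[0,1]^\X$.
\end{proof}

\begin{remark}\label{rem:NP}
The scalar problems~\eqref{eq:T} are familiar. Type I gives pointwise maximal leakage~\cite{PML}, and type II gives pointwise maximal cost~\cite{PMC}. Type IV is a Neyman--Pearson problem, of the kind used to bound reconstruction attacks in~\cite{Hayes}. Its optimal $u$ selects prior mass $s$ in decreasing order of $C_{x,y}$. In particular,
\begin{equation}\label{eq:twobounds}
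N_y\le s\,\Cmax_y,\qquad p(y)-N_y\ge(1-s)\,\Cmin_y .
\end{equation}
\end{remark}

\subsection{All Priors}

We interpret $0\cdot\phi(v/0)$ as $\lim_{q\downarrow0}q\,\phi(v/q)$.

\begin{theorem}[\textbf{Generalized capacity}]\label{thm:main}
Let $(f,h)$ be admissible and let $\Lambda>1$. The capacities are given by~\eqref{eq:cap} with the following profile.
\begin{enumerate}
\item In types I and II,
\begin{equation}\label{eq:main}
\Psi_C(t)=\max_{x\in\X}\,h^{-1}\bigg(\sum_{y\in\Y}C_{x,y}\,\phi\Big(\frac{s\,c_y}{C_{x,y}}\Big)\bigg),
\qquad
c_y=\begin{cases}\Cmax_y,&\text{type I},\\ \Cmin_y,&\text{type II}.\end{cases}
\end{equation}
\item In type III, $\Psi_C(t)=\infty$.
\item In type IV, if $\phi$ is affine on $[s,1)$, and in particular if $h=f$, then $\Psi_C(t)=f^{-1}(\Gamma_C(s))$, where
\begin{equation}\label{eq:LP}
\Gamma_C(s)=\min_{\lambda\in[0,1]^\Y}\Big[s\sum_y\lambda_y+\max_x\sum_y(C_{x,y}-\lambda_y)^+\Big].
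\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
1) Put $\Phi_y(q)=q\,\phi(sc_y/q)$ for $q\in[\Cmin_y,\Cmax_y]$. This is a section of the perspective of $\phi$, so it is convex and continuous as a map into $(-\infty,\infty]$.

Suppose $\Cmin_y=0$. In type I, $\Phi_y(0)=s\Cmax_y\lim_{z\to\infty}\phi(z)/z>0$. In type II, $\Phi_y(0)\in\{0,\infty\}$. Including the outputs with $p(y)=0$ therefore cannot decrease the sum. Theorem~\ref{thm:prior} and Jensen's inequality give
\[
h\big(\Psi_{\pi,C}(t)\big)\le\sum_{y\in\Y}\Phi_y(p(y))\le\sum_x\pi_x\sum_{y\in\Y}\Phi_y(C_{x,y})\le\max_x\sum_{y\in\Y}\Phi_y(C_{x,y}).
\]
The first inequality is an equality when $\pi$ has full support. Letting such priors tend to the point mass at a maximizing $x$ proves~\eqref{eq:main}.

2) Since $\Lambda>1$, a prior with full support has some posterior $\delta^y\neq\pi$, and then $T_y=\infty$. A strictly increasing convex function on $\Real$ is unbounded above, so $\phi(T_y)=\infty$.

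3) All $T_y$ lie in $[s,1]$, so $\sum_yp(y)\phi(T_y)=\phi(\sum_yN_y)$. By~\eqref{eq:N},
\[
\sum_yN_y=\min_{\lambda\in[0,1]^\Y}\Big[s\sum_y\lambda_y+\sum_x\pi_x\sum_y(C_{x,y}-\lambda_y)^+\Big].
\]
The bracket is continuous, affine in $\pi$ and convex in $\lambda$. The minimax theorem gives~\eqref{eq:LP}.
\end{proof}

The passage to a point mass in part 1 follows the treatment of maximal $(\alpha,\beta)$-leakage in~\cite{Gilani}. The program~\eqref{eq:LP} is known in channel coding as a dual form of the meta-converse linear program~\cite{Matthews}.

\begin{corollary}[\textbf{Power means}]\label{cor:power}
Let $f(t)=t^a/a$ and $h(t)=t^b/b$, with $a\le b$ and $ab\ne0$. Then
\[
\Lk^\times_{h,f,\forall}(\forall,C)=\max_x\frac1b\log\sum_yC_{x,y}\Big(\frac{c_y}{C_{x,y}}\Big)^{b/a},
\]
where $c_y=\Cmax_y$ if $a>0$ and $c_y=\Cmin_y$ if $a<0$.
\end{corollary}
\begin{proof}
The derivative $\phi'(f(t))=t^{b-a}$ is nondecreasing, so the pair is admissible. Substitute $f^{-1}(\lambda f(t))=\lambda^{1/a}t$ in~\eqref{eq:main}.
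\end{proof}

\begin{remark}
We list some special cases.
\begin{enumerate}
\item For $a=b>0$ we recover~\eqref{eq:old}.
\item For $a=b<0$ the capacity is $\frac1a\log\sum_y\Cmin_y$. This is a multiple of the maximal cost leakage of~\cite{Issa}. The sum of column minima also governs the additive capacity in~\cite{Kostas}.
\item For $f(t)=\sqrt t$, $h(t)=t$ and a binary symmetric channel, the capacity is $\log\Lambda$. The bound of~\cite{ZS} is $2\log\Lambda$.
\item For $f(t)=h(t)=\log(1+t)$, Theorem~\ref{thm:main} gives $\Psi_C(t)=(1+t)^{\sum_y\Cmax_y}-1$. The profile is finite, but the capacity is infinite whenever $\Lambda>1$.
\end{enumerate}
\end{remark}

\subsection{The Max-Case Capacity}

\begin{theorem}\label{thm:max}
For every $f$ and every channel with $\Lambda>1$,
\[
f\big(\Psi^{\max}_C(t)\big)=
\begin{cases}
\Lambda s,&\text{type I},\\
s/\Lambda,&\text{type II},\\
\infty,&\text{type III},\\
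s\big/\big(s+(1-s)/\Lambda\big),&\text{type IV}.
\end{cases}
\]
In particular, the upper bound of~\cite[Thm.~7]{ZS} is an equality.
\end{theorem}
\begin{proof}
We maximize $T_y$ over $\pi$ and $y$. The probability $p(y)$ lies in $[\Cmin_y,\Cmax_y]$, and priors with full support bring it arbitrarily close to either endpoint. With~\eqref{eq:N}, this settles types I and II. In type III, a prior with full support has some $T_y=\infty$. In type IV, \eqref{eq:twobounds} gives
\[
T_y\le\frac{s\Cmax_y}{s\Cmax_y+(1-s)\Cmin_y}.
\]
Equality holds for the prior with mass $s$ on a largest entry of column $y$ and mass $1-s$ on a smallest one.
\end{proof}

\section{On the Generalized Maximal Leakage}\label{sec:U}

Let $U-X-Y$ be a Markov chain, with $U$ on a finite alphabet $\U$. For a gain function $g$ on $\W\times\U$, write
$\Lk_g(U\to Y)=\Lk^\times_{h,f,g}(p_U,p_{Y|U})$.
For a map $\sigma:\U\to\X$, let $C^\sigma$ be the channel with entries $C^\sigma_{u,y}=C_{\sigma(u),y}$.

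\begin{theorem}\label{thm:U}
Let $(f,h)$ be admissible.
\begin{enumerate}
\item For every fixed $\U$ and every gain function $g$ on $\W\times\U$,
\[
\sup_{\pi,\,p_{U|X}}\Lk_g(U\to Y)=\max_{\sigma:\U\to\X}\Lk^\times_{h,f,g}(\forall,C^\sigma).
\]
\item For every fixed prior $\pi$,
\[
\sup_{U,\,g}\Lk_g(U\to Y)=\Lk^\times_{h,f,\forall}(\pi,C).
\]
In type I, the supremum is unchanged if $g$ is restricted to the single-guess gains $g(w,u)=c\,\one\{w=u\}$ with $c>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) Choosing $\pi$ and $p_{U|X}$ is the same as choosing $p_U$ and a channel $Q=p_{X|U}$. The channel from $U$ to $Y$ is then $QC$. Deterministic channels $Q$ show that the left side is at least the right side.

For a general $Q$, draw a random map $\sigma$, independently of $U$, with independent values $\sigma(u)\sim Q_{u,\cdot}$. Consider the channel that reveals $\sigma$ together with the output of $C^\sigma$. Discarding $\sigma$ gives $QC$. By Proposition~\ref{prop:adm},
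\[
h\big(\widehat V_{h,f,g}[p_U,QC]\big)\le\mathbb E_\sigma\,h\big(\widehat V_{h,f,g}[p_U,C^\sigma]\big).
\]
The prior vulnerability $V_{f,g}(p_U)$ does not depend on the channel, so some $C^\sigma$ leaks at least as much as $QC$.

2) Given $U$ and $g$, put $\tilde g(w,x)=f^{-1}\big(\sum_up(u|x)f(g(w,u))\big)$. By the Markov property, $V_{f,\tilde g}(\pi)=V_{f,g}(p_U)$ and $V_{f,\tilde g}(\delta^y)=V_{f,g}(p_{U|y})$. This proves one inequality, and $U=X$ proves the other.

For type I we use the shattering construction of~\cite{Issa}. Zero gains are allowed here, since convexity makes $h(0)=\phi(0)$ finite. Let $\epsilon=\min_{x\in\lceil\pi\rceil}\pi_x$. Split each $x\in\lceil\pi\rceil$ into values of $U$ of probability at most $\epsilon$, at least one of which has probability exactly $\epsilon$. With $c=f^{-1}(s/\epsilon)$ we obtain $f(V_{f,g}(p_U))=s$ and $f(V_{f,g}(p_{U|y}))=T_y$ for all $y$. Thus $\Psi_{\pi,C}(t)$ is attained for every $t$.
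\end{proof}

Part 1 shows what is missing from the fixed-gain statement of~\cite{ZS}: the adversary can also \emph{repeat rows} of the channel, as in the example of Section~\ref{sec:review}. Part 2 extends the equivalences known for ordinary means~\cite{PML,Explain}.

\section{Bounded Means and the Complexity of the Capacity}\label{sec:hard}

Theorem~\ref{thm:main} omits one case, namely type IV with $\phi$ not affine on $[s,1)$. The profile is then still the supremum over $\pi$ of the explicit expression in Theorem~\ref{thm:prior}. We show that this supremum is intractable for every such $f$, $h$ and $s$. In this section $f$ is of type IV, and we write
\[
F_C(s)=h\big(\Psi_C(f^{-1}(s))\big)=\sup_\pi\sum_yp(y)\,\phi(T_y).
\]

We call a function of rational channels \emph{NP-hard} if approximating it within $\pm\varepsilon$, in time polynomial in $1/\varepsilon$ and the size of the channel, would imply $\mathrm P=\mathrm{NP}$. The functions $f$ and $h$ are fixed, and the channel is the only input. This differs from the hardness result for additive capacity in~\cite{AddMult}, where a gain function is part of the input. All channels in our reductions have positive entries, and their LDP parameters are bounded by a constant.

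\subsection{Hardness of the Profile}

An \emph{instance of size $n$}, where $3\mid n$, is a list of triples $Q_1,\dots,Q_n\subset[n]=\{1,\dots,n\}$ in which each element occurs exactly three times. Repeated triples are allowed. The instance is \emph{solvable} if some $M\subset[n]$ meets every triple in exactly one element. Deciding solvability is NP-complete. Indeed, after exchanging elements and sets it is exact cover by 3-sets with each element in exactly three sets, which is NP-complete by Gonzalez~\cite{Gonzalez}.

The next lemma encodes an instance in one channel that works for a whole interval of levels $s$. It needs no smoothness or computability of $\phi$.

\begin{lemma}\label{lem:gadget}
Let $\phi$ be convex, let $K\subset(0,1)$ be compact, and let $b>0$ be rational. Put
\[
r(s)=s+\frac{s(1-s)}{b+s}.
\]
Suppose that for each $s\in K$ the function $\phi$ is not affine on $[s,r(s)]$. Then there are $c>0$ and functions $F_n^*:K\to\Real$ with the following property. From each instance of sufficiently large size $n$, one can construct in polynomial time a positive rational channel $C$ with $\Lambda\le1+1/b$ such that, for all $s\in K$,
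\[
F_C(s)=F_n^*(s)\ \text{ if the instance is solvable},\qquad
F_C(s)\le F_n^*(s)-cn^{-6}\ \text{ otherwise}.
\]
\end{lemma}
The proof is given in Appendix~\ref{app:gadget}.

\begin{theorem}\label{thm:level}
Let $(f,h)$ be admissible, with $f$ of type IV, and fix $s\in(0,1)$. If $\phi$ is not affine on $[s,1)$, then $C\mapsto F_C(s)$ is NP-hard.
\end{theorem}
\begin{proof}
Since $r(s)\to1$ as $b\to0$, Lemma~\ref{lem:gadget} applies with $K=\{s\}$ and a small rational $b$. The list of $n/3$ disjoint triples, each repeated three times, is a solvable instance of size $n$. We call it the \emph{reference instance}. Approximate $F_C(s)$ within $cn^{-6}/5$ for both the given instance and the reference instance. The given instance is solvable exactly when the two answers differ by less than $cn^{-6}/2$.
\end{proof}

\subsection{A Dichotomy for the Capacity}

Hardness at each level does not by itself make the capacity hard, because the supremum in~\eqref{eq:cap} may be approached as $t\to0$ or $t\to\infty$. We now show that, under strict convexity, this is the only way to avoid hardness.

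Let $f$ be concave and let $h$ be convex, as in~\cite{ZS}. Then $\phi(1)=\infty$. If $C$ has a zero entry, the prior in the proof of Theorem~\ref{thm:max} gives some $T_y=1$, so the capacity is infinite. For positive $C$, define
\begin{align*}
\Psi^0_C(t)&=\max_xh^{-1}\bigg(\sum_yC_{x,y}\,\phi\Big(\frac{s\Cmax_y}{C_{x,y}}\Big)\bigg)\qquad(s<1/\Lambda),\\
\Psi^\infty_C(t)&=\max_xh^{-1}\bigg(\sum_yC_{x,y}\,\phi\Big(1-\frac{(1-s)\Cmin_y}{C_{x,y}}\Big)\bigg),\\
\mathcal E(C)&=\max\bigg\{\limsup_{t\to0}\log\frac{\Psi^0_C(t)}t,\ \limsup_{t\to\infty}\log\frac{\Psi^\infty_C(t)}t\bigg\}.
\end{align*}
These are the type I and type II formulas, applied at the two ends of the range of $f$.

\begin{theorem}\label{thm:dich}
Let $f$ be bounded and concave and let $h$ be convex, at least one of them strictly. Then $\Lk^\times_{h,f,\forall}(\forall,C)\ge\mathcal E(C)$ for every positive channel $C$. Either equality holds for every positive rational channel, or $C\mapsto\Lk^\times_{h,f,\forall}(\forall,C)$ is NP-hard.
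\end{theorem}
The proof is given in Appendix~\ref{app:dich}. By this theorem, a single channel with strict inequality certifies hardness. Both alternatives occur.

\begin{corollary}
For $h(t)=t$ and either $f(t)=1-e^{-t}$ or $f(t)=t/(1+t)$, the capacity $\Lk^\times_{h,f,\forall}(\forall,C)$ is NP-hard. For $h(t)=e^t$ and $f(t)=t/(1+t)$, it equals $\mathcal E(C)=\log\Lambda$ for every positive channel.
\end{corollary}
\begin{proof}
Let $h(t)=t$, and let $C$ be the binary symmetric channel with crossover probability $1/4$. At $s=1/2$, the uniform prior gives $T_y=3/4$ for both outputs. Hence the capacity is at least $\log\big(f^{-1}(3/4)/f^{-1}(1/2)\big)$, which is $\log2$ for the first $f$ and $\log3$ for the second. In both cases $\Psi^0_C(t)/t\to\sum_y\Cmax_y=3/2$. The limit of $\Psi^\infty_C(t)/t$ is $1$ in the first case and $\max_x\sum_yC_{x,y}^2/\Cmin_y=5/2$ in the second. So the capacity exceeds $\mathcal E(C)$, and Theorem~\ref{thm:dich} applies.

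For the last pair, $f^{-1}(1-(1-s)/\lambda)=\lambda(1+t)-1$. Therefore
\[
\Psi_C^\infty(t)=\max_x\log\sum_yC_{x,y}\exp\big((1+t)C_{x,y}/\Cmin_y-1\big),
\]
and $\Psi_C^\infty(t)/t\to\Lambda$. Theorem~\ref{thm:max} gives the matching bound $\Psi_C(t)\le\Psi_C^{\max}(t)=\Lambda t$.
\end{proof}

\section{Conclusion}\label{sec:conc}

We determined the capacity of Kolmogorov--Nagumo adversaries over all gain functions, with no multiplicativity assumption and without requiring $h=f$. For pairs that satisfy data processing, the worst prior can be eliminated in closed form whenever $f$ is unbounded. For bounded $f$, at each level of prior vulnerability, the problem is either a linear program or NP-hard. We also identified the generalized maximal leakage of a fixed gain function as a capacity over row repetitions of the channel.

Theorems~\ref{thm:main} and~\ref{thm:level} classify the profile for every admissible pair. The dichotomy for the supremum over levels, Theorem~\ref{thm:dich}, uses strict convexity of $h\circ f^{-1}$. We have not classified the complexity of that last supremum for bounded $f$ outside its hypotheses.

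\appendices

\section{Proof of Lemma~\ref{lem:gadget}}\label{app:gadget}

The channel has heavy columns, which force the prior to satisfy one linear equation per triple, and light columns, which reward priors that take only two values on $[n]$. We first analyze single columns. Throughout, $s\in K$, primes denote right derivatives, and implied constants depend only on $\phi$, $K$ and $b$.

\subsection*{Step 0: Constants and two-valued columns}

There is $\kappa>0$ such that each $s\in K$ admits $r_0<r_1$ with
\begin{equation}\label{eq:kappa}
s+\kappa\le r_0,\qquad r_1\le r(s)-\kappa,\qquad \phi'(r_1)-\phi'(r_0)\ge\kappa .
\end{equation}
For a single $s$ this holds because $\phi'$ is not constant on $(s,r(s))$. The same $r_0,r_1$ serve a neighborhood of $s$, and compactness gives a uniform $\kappa$. Put
\[
L=\phi'\Big(\max_{s\in K}r(s)\Big),\qquad \nu=\min_{s\in K}\min\{s,1-s\},\qquad \theta(z)=\min\{s,z\}-sz .
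\]
For $z\in[0,1]$ we have
\begin{equation}\label{eq:theta}
\theta(s)-\theta(z)\ge\nu|z-s|,\qquad \theta(1-z)-\theta(1-s)\le\theta(s)-\theta(z).
\end{equation}
The first inequality holds because the slopes of $\theta$ are $1-s$ and $-s$. The second holds because $\theta(z)+\theta(1-z)\le\min\{2s,1\}-s$, with equality at $z=s$.

Since $\sum_yp(y)=1$, we may write the objective as $\phi(s)+\sum_yp(y)[\phi(T_y)-\phi(s)]$. Each term of this sum is homogeneous of degree one in its column. Consider a column with entries $a+\one_S(x)$, where $a\ge b$ and $S$ is a set of inputs, and let $z=\pi(S)$. By Remark~\ref{rem:NP}, $p(y)=a+z$ and $N_y=as+\min\{s,z\}$. The column therefore contributes
\[
G_a(z)=P\big(a+z,\theta(z)\big),\qquad\text{where}\quad P(p,q)=p\big[\phi(s+q/p)-\phi(s)\big].
\]
The ratio $\theta(z)/(a+z)$ is largest at $z=s$, and it is at most $r(s)-s$.

With $e=q/p$, the partial derivatives of $P$ satisfy, wherever they exist,
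\begin{equation}\label{eq:partials}
\partial_qP=\phi'(s+e),\qquad
|\partial_pP|=\big|\phi(s+e)-\phi(s)-e\phi'(s+e)\big|\le e\,\phi'(s+e).
\end{equation}
Hence every $G_a$ is $2L$-Lipschitz on $[0,1]$.

\subsection*{Step 1: A pair of columns with a sharp maximum}

We claim that for a sufficiently large integer $B>b$, the function $A(z)=G_b(z)+G_B(1-z)$ satisfies
\begin{equation}\label{eq:peak}
A(z)\le A(s)-\eta|z-s|\quad\text{for all }z\in[0,1],\qquad \eta=\nu\kappa^2/2 .
\end{equation}
Take $B\ge\max\{1/\kappa,L/\kappa^2\}$. Let $\mu=\phi'(s+1/B)$, and let $m$ be the slope of the chord of $\phi$ over $[s,r(s)]$. The function $\phi'-\mu$ is at least $-L$ on $[s,s+1/B]$ and is nonnegative afterwards. By~\eqref{eq:kappa}, it is at least $\kappa$ on $[r_1,r(s)]$. Integrating and using $r(s)-s<1$ gives
\[
m-\mu\ge\kappa^2-L/B\ge0 .
\]

Convexity of $\phi$ gives $G_b(z)\le m\theta(z)$, with equality at $z=s$. For $p\ge B$ and $0\le q\le1$, \eqref{eq:partials} shows that $P$ is nondecreasing and $\mu$-Lipschitz in $q$, and $(L/B)$-Lipschitz in $p$. With~\eqref{eq:theta}, this yields
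\[
G_B(1-z)-G_B(1-s)\le\mu\big(\theta(s)-\theta(z)\big)+\frac LB|z-s| .
\]
Adding the two bounds, we obtain
\[
A(z)-A(s)\le-\Big[\nu\Big(\kappa^2-\frac LB\Big)-\frac LB\Big]|z-s| .
\]
This proves~\eqref{eq:peak} for large $B$. We fix such a $B$. It does not depend on $s$ or $n$.

\subsection*{Step 2: Columns that penalize intermediate values}

Let
\[
\tau=\frac{3(1-s)}{n-3}=\Theta(1/n),\qquad z_-=s-\frac{3\tau}4,\qquad z_+=s-\frac\tau4 ,
\]
with $n$ large enough that $\tau<s$. Put $a_i=b+i(B-b)/n^2$ for $0\le i\le n^2$, and let $R=\sum_iG_{a_i}$. The sum over $i$ lets us detect the curvature of $\phi$ wherever it is located.

Define $\rho(\xi)=(s+\xi)/(1+\xi)$ and $\omega(v)=\phi(v)+(1-v)\phi'(v)$. On $[0,s)$, differentiation gives
\[
G_a'(z)=\omega\big(\rho(z/a)\big)-\phi(s).
\]
For $v<\tilde v$, the inequality $\phi(\tilde v)-\phi(v)\ge(\tilde v-v)\phi'(v)$ gives
\[
\omega(\tilde v)-\omega(v)\ge(1-\tilde v)\big(\phi'(\tilde v)-\phi'(v)\big).
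\]
Thus $\omega$ is nondecreasing, $R$ is convex on $[0,s]$, and $\omega(r_1)-\omega(r_0)\ge\kappa^2$.

We have $a_{i+1}/a_i=1+O(n^{-2})$ and $z_+/z_-\ge1+\tau/2$. So, for large $n$, consecutive intervals $[z_-/a_i,z_+/a_i]$ overlap, and their union is $[z_-/B,z_+/b]$. The function $\rho$ is increasing and $1$-Lipschitz on $[0,\infty)$, with $\rho(0)=s$ and $\rho(s/b)=r(s)$. For large $n$ it follows that
\[
\rho(z_-/B)\le s+1/B\le r_0,\qquad \rho(z_+/b)\ge r(s)-\tau/(4b)\ge r_1 .
\]
Summing the increments of $\omega\circ\rho$ over the intervals gives
\[
R'(z_+)-R'(z_-)\ge\kappa^2 .
\]

Let $\ell$ be the affine function that agrees with $R$ at $s-\tau$ and at $s$. For $z\in[s-\tau,s]$, the usual representation of a convex function gives
\[
\ell(z)-R(z)=\int_{(s-\tau,s)}\frac{(\min\{z,\zeta\}-s+\tau)(s-\max\{z,\zeta\})}{\tau}\,dR'(\zeta).
\]
The kernel is nonnegative, and it is at least $\tau/16$ when $z,\zeta\in[z_-,z_+]$. Moreover, $R$ and $\ell$ are $O(n^2)$-Lipschitz. Hence, for all $z\in[0,1]$,
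\begin{equation}\label{eq:reward}
R(z)\le\ell(z)-\frac{\kappa^2\tau}{16}\one\{z\in[z_-,z_+]\}+O(n^2)\operatorname{dist}\big(z,[s-\tau,s]\big).
\end{equation}

\subsection*{Step 3: The channel}

The input alphabet is $\{0\}\cup[n]$. Let $S_j=Q_j\cup\{0\}$. Form the matrix with the following columns:
\begin{itemize}
\item $n^4(b+\one_{S_j})$ and $n^4(B+\one_{S_j^c})$, for each $j\in[n]$;
\item $a_i+\one_{\{0,x\}}$, for each $x\in[n]$ and $0\le i\le n^2$;
\item the single column $(n-1)(n^2+1)(b+\one_{[n]})$.
\end{itemize}
The first group has equal row sums. In the second group, row $0$ exceeds each other row by $(n-1)(n^2+1)$, and the last column cancels this difference. So all rows have the same sum $Z=\Theta(n^5)$. Dividing by $Z$ gives a positive rational channel $C$ with $\Lambda\le1+1/b$. The construction takes polynomial time and does not involve $s$.

By Step 0, $F_C(s)=\phi(s)+Z^{-1}\sup_\pi H(\pi)$, where $z_x=\pi_0+\pi_x$ and
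\[
H(\pi)=n^4\sum_{j}A\big(\pi(S_j)\big)+\sum_{x\in[n]}R(z_x)+(n-1)(n^2+1)\,G_b(1-\pi_0).
\]
Define $F_n^*(s)=\phi(s)+Z^{-1}H^*$, where
\[
H^*=n^5A(s)+n\,\ell(s-2\tau/3)+(n-1)(n^2+1)\,G_b(1-s+\tau).
\]
Both $Z$ and $H^*$ depend on the instance only through $n$.

Fix a prior and let $E=\sum_j|\pi(S_j)-s|$. Each element lies in three triples, so
\[
\sum_j\big(\pi(S_j)-s\big)=(n-3)\pi_0+3-ns=(n-3)(\pi_0-s+\tau).
\]
Hence
\begin{equation}\label{eq:anchor}
|\pi_0-(s-\tau)|\le E .
\end{equation}
Since $\pi_0\le z_x\le\pi(S_j)$ whenever $x\in Q_j$, each $z_x$ is within $E$ of $[s-\tau,s]$. The average of the $z_x$ is $((n-1)\pi_0+1)/n$. It equals $s-2\tau/3$ when $\pi_0=s-\tau$, so in general it is within $E$ of that value.

Let $\chi=1$ if some $z_x$ lies in $[z_-,z_+]$, and let $\chi=0$ otherwise. Combining \eqref{eq:peak}, \eqref{eq:reward} and~\eqref{eq:anchor} gives, for large $n$,
\begin{equation}\label{eq:sound}
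H(\pi)\le H^*-\eta n^4E+O(n^3)E-\frac{\kappa^2\tau}{16}\chi\le H^*-E-\frac{\kappa^2\tau}{16}\chi .
\end{equation}

\subsection*{Step 4: The two cases}

Suppose that $M$ solves the instance. Counting incidences gives $|M|=n/3$. Put $\pi_0=s-\tau$, $\pi_x=\tau$ for $x\in M$, and $\pi_x=0$ otherwise. By the choice of $\tau$, these masses sum to $1$. Each $\pi(S_j)$ equals $s$, and each $z_x$ lies in $\{s-\tau,s\}$, where $R=\ell$. Thus $H(\pi)=H^*$, and~\eqref{eq:sound} gives $F_C(s)=F_n^*(s)$.

Conversely, suppose that some prior has $E\le\tau/20$ and $\chi=0$. Let $M=\{x\in[n]:z_x>z_+\}$. By~\eqref{eq:anchor}, we have $\pi_x>0.7\tau$ for $x\in M$ and $\pi_x<0.3\tau$ for $x\in[n]\setminus M$. We also have $|\pi(Q_j)-\tau|\le2E\le0.1\tau$ for every $j$. A triple that misses $M$ would have mass below $0.9\tau$, and a triple that meets $M$ twice would have mass above $1.4\tau$. So $M$ solves the instance.

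For an unsolvable instance, every prior therefore has $E>\tau/20$ or $\chi=1$. By~\eqref{eq:sound}, $H(\pi)\le H^*-\Omega(1/n)$. Dividing by $Z=\Theta(n^5)$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:dich}}\label{app:dich}

The hypotheses make $\phi$ strictly convex. Normalize $h(0)=0$. Then $\phi\ge0$, and concavity of $h^{-1}$ gives
\begin{equation}\label{eq:hinv}
h^{-1}(\lambda z)\ge\lambda h^{-1}(z)\qquad(0\le\lambda\le1,\ z\ge0).
\end{equation}

Suppose that two rows of $C$ are at total variation distance $\gamma$, and take the uniform prior on these two inputs. The entrywise maxima and minima of the two rows sum to $1+\gamma$ and $1-\gamma$, respectively. By Remark~\ref{rem:NP}, $\sum_yN_y=s+\gamma\min\{s,1-s\}$. Jensen's inequality in~\eqref{eq:prior} now gives
\begin{equation}\label{eq:gamma}
\Psi_C(t)\ge f^{-1}\big(s+\gamma\min\{s,1-s\}\big).
\end{equation}

\begin{lemma}\label{lem:ends}
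For every positive channel $C$ and each endpoint $e\in\{0,\infty\}$,
\[
\limsup_{t\to e}\frac{\Psi_C(t)}t=\limsup_{t\to e}\frac{\Psi^e_C(t)}t .
\]
\end{lemma}
\begin{proof}
If $\Lambda=1$, both sides equal $1$. Assume $\Lambda>1$, so that~\eqref{eq:gamma} holds with some $\gamma>0$.

Insert either bound of~\eqref{eq:twobounds} in~\eqref{eq:prior}. The resulting terms are convex in $p(y)$, so Jensen's inequality, as in the proof of Theorem~\ref{thm:main}, gives $\Psi_C\le\Psi_C^e$ near $e$. It remains to prove the reverse inequality between the limits, and we may assume that the left side is finite.

Let $d=|\X|$ and $v=\min\{s,1-s\}$, so that $v\to0$ as $t\to e$. Fix $x$. Consider the prior that gives mass $v$ to every input and the remaining mass $1-dv$ to $x$. Every input has mass at least $v$, so the first bound in~\eqref{eq:twobounds} is tight when $e=0$, and the second is tight when $e=\infty$. Moreover,
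\[
(1-dv)C_{x,y}\le p(y)\le(1+d\Lambda v)C_{x,y}.
\]
Put $\tilde s=s/(1+d\Lambda s)$ if $e=0$, and $\tilde s=1-v/(1-dv)$ if $e=\infty$. Let $\tilde t=f^{-1}(\tilde s)$. Maximizing over $x$ and using $\phi\ge0$ and~\eqref{eq:hinv}, we obtain
\[
\Psi_C(t)\ge(1-dv)\,\Psi^e_C(\tilde t).
\]
As $t\to e$, the number $\tilde t$ tends to $e$ continuously. So it suffices to show that $t/\tilde t\to1$.

We have $0\le s-\tilde s=O(v^2)$, while $\tilde v=\min\{\tilde s,1-\tilde s\}$ satisfies $\tilde v/v\to1$. By~\eqref{eq:gamma} and the finiteness assumption, $f^{-1}(\tilde s+\gamma\tilde v)\le\Psi_C(\tilde t)=O(\tilde t)$. Convexity of $f^{-1}$ then gives
\[
0\le t-\tilde t\le\frac{s-\tilde s}{\gamma\tilde v}\Big(f^{-1}(\tilde s+\gamma\tilde v)-\tilde t\Big)=O(v)\,\tilde t .\qedhere
\]
\end{proof}

Lemma~\ref{lem:ends} and~\eqref{eq:cap} show that the capacity is at least $\mathcal E(C)$. Now suppose that the inequality is strict for some positive rational channel $D$. We use $D$ to confine the optimal level to a compact interval.

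Choose a real number $\xi$ strictly between $\mathcal E(D)$ and the capacity of $D$. By Lemma~\ref{lem:ends}, there are a compact interval $I\subset(0,\infty)$ and a point $t_*\in I$ such that
\begin{equation}\label{eq:pin}
\Psi_D(t_*)>e^\xi t_*,\qquad \Psi_D(t)\le e^\xi t\quad\text{for all }t\notin I .
\end{equation}
The rows of $D$ are not all equal, since otherwise its capacity and $\mathcal E(D)$ would both vanish. Let $\gamma>0$ be the total variation distance between two distinct rows. Fix rational numbers $b\ge1/\gamma$ and $\epsilon\in(0,1)$ with $(1-\epsilon)\Psi_D(t_*)>e^\xi t_*$.

Since $\phi$ is strictly convex, Lemma~\ref{lem:gadget} applies with this $b$ and $K=f(I)$. Let $C$ be the channel that it assigns to an instance. Theorem~\ref{thm:max} and~\eqref{eq:gamma}, the latter applied to $D$, give for \emph{every} $t>0$
\begin{equation}\label{eq:dom}
\Psi_C(t)\le f^{-1}\big(r(s)\big)\le f^{-1}\big(s+\gamma\min\{s,1-s\}\big)\le\Psi_D(t).
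\end{equation}

Define a channel $\widetilde C$ whose inputs are the pairs $(x,x')$ of an input of $D$ and an input of $C$. It has a column $(1-\epsilon)D_{x,y}$ for each output $y$ of $D$, and a column $\epsilon C_{x',y'}$ for each output $y'$ of $C$. By~\eqref{eq:N}, the term of a column in~\eqref{eq:prior} depends only on the corresponding marginal of the prior. The two marginals can be chosen independently, so
\begin{equation}\label{eq:mix}
F_{\widetilde C}(s)=(1-\epsilon)F_D(s)+\epsilon F_C(s).
\end{equation}

By \eqref{eq:dom} and~\eqref{eq:mix}, $\Psi_{\widetilde C}\le\Psi_D$ everywhere. By~\eqref{eq:hinv}, $\Psi_{\widetilde C}(t_*)\ge(1-\epsilon)\Psi_D(t_*)>e^\xi t_*$. Together with~\eqref{eq:pin}, these bounds show that for every instance
\[
\Lk^\times_{h,f,\forall}(\forall,\widetilde C)=\sup_{t\in I}\log\frac{\Psi_{\widetilde C}(t)}t .
\]
For $t\in I$ we have $t\le\Psi_{\widetilde C}(t)\le\Psi_D^{\max}(t)$. Since $D$ is positive, these values lie in a fixed compact subinterval of $(0,\infty)$, and the convex function $h$ is Lipschitz there.

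By Lemma~\ref{lem:gadget} and~\eqref{eq:mix}, all solvable instances of size $n$ give the same capacity. For an unsolvable instance, $h(\Psi_{\widetilde C}(t))$ is smaller by at least $\epsilon cn^{-6}$ at every $t\in I$, so the capacity is smaller by $\Omega(n^{-6})$. Comparing with the reference instance, as in the proof of Theorem~\ref{thm:level}, decides solvability. Hence the capacity is NP-hard. \qed

\end{document}
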